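\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage{algorithm}
\usepackage{algpseudocode}
\usepackage{hyperref}

\newcommand{\Kset}{\mathcal{K}}
\newcommand{\Rbar}{\mathcal{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Real}{\mathbb{R}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\Lin}{\mathrm{Lin}}
\newcommand{\ind}{\mathbf{1}}

\begin{document}
\title{The price of perturbing after the action in bandit optimization for approximately linear functions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{The price of perturbing after the action}
\institute{}
\maketitle

\begin{abstract}
We study bandit optimization on the $d$-dimensional Euclidean ball when each
loss is linear up to a perturbation that the adversary picks after seeing the
action. The perturbations have size at most $\epsilon$ and total size at most
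$C\le\epsilon T$. We prove that, up to logarithmic factors and the trivial cap
$T$, the minimax regret is
$\sqrt{dT}+\sqrt d\,C+\min\{\sqrt{d\epsilon CT},(dC^2T)^{1/3},d\sqrt T\}$.
The last term comes from a new lower bound. It shows that a total perturbation of
only $dT^{1/4}$ raises the regret from $\sqrt{dT}$ to $d\sqrt T$. The term
disappears if the size of each perturbation is fixed before the action is seen.
The matching upper bounds hold with high probability and take $O(d)$ time per
round.
\end{abstract}

\section{Introduction}
In bandit optimization, a player and an adversary interact for $T$ rounds. In
round $t$ the player picks a point $y_t$ of a convex set $\Kset\subseteq\Real^d$
and learns one number, its loss $f_t(y_t)$. The player is judged by the regret
\begin{equation}\label{eq:regret}
\Reg=\sum_{t=1}^T f_t(y_t)-\inf_{x\in\Kset}\sum_{t=1}^T f_t(x).
\end{equation}

For linear losses, the optimal regret is $\widetilde\Theta(d\sqrt T)$ on a
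worst-case set~\cite{dani,bck}. The Euclidean ball centered at the origin is
easier. Bubeck et al.~\cite{bck} obtain $\widetilde O(\sqrt{dT})$ there in
expectation, and Mayo~\cite{mayo} obtains this rate with high probability.

Cheng, Hatano and Takimoto~\cite{cht} consider $\epsilon$-approximately linear
losses on the ball. Here $f_t(x)=\theta_t^\top x+\sigma_t(x)$, where the vectors
$\theta_t$ are fixed in advance and the perturbation $\sigma_t$, of size at most
$\epsilon$, is picked after $y_t$ is seen. They give an upper bound
$\widetilde O(d\sqrt T+\sqrt\epsilon\,dT)$ and a lower bound $\Omega(\epsilon T)$.
Their sequel~\cite{cht2} limits the total perturbation by a budget $C$. The best
upper bound in terms of $C$ that we know is $\widetilde O(d\sqrt T+dC)$, due to
Di and Gu~\cite{digu}. On worst-case sets, therefore, the optimal regret is the
unperturbed rate plus a term linear in $C$.

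In this paper, we ask how far these bounds can be improved on the ball. One would
expect the answer $\sqrt{dT}+\mathrm{poly}(d)\,C$. We show that this is
impossible and that the correct rate is
\begin{equation}\label{eq:rate}
\begin{aligned}
\Psi&=\min\bigl\{T,\ \sqrt{dT}+\sqrt d\,C+\Gamma\bigr\},\\
\Gamma&=\min\bigl\{\sqrt{d\epsilon CT},\ (dC^2T)^{1/3},\ d\sqrt T\bigr\}.
\end{aligned}
\end{equation}
Table~\ref{tab:rates} lists its regimes. Our contributions are the following.

\begin{enumerate}
\item We prove a lower bound $\Omega(\Psi/\sqrt{\ln(2T)})$ for all $d\ge2$, $T$,
$\epsilon$ and $C$. It implies that no bound of the form
$\widetilde O(d^{1-a}\sqrt T+\mathrm{poly}(d)\,C^{2-a})$ with $a>0$ is attainable,
even when $C$ is known.
\item We give an algorithm with regret $\widetilde O(\Psi)$, with high
probability and against adaptive adversaries. Without knowing $\epsilon$ or $C$,
it attains $\widetilde O(\sqrt{dT})+O(C^2)$. So the exponent $2$ is sharp.
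\item We show that the order of play is the cause. If the adversary fixes the size
of each perturbation before seeing the action, the minimax regret is
$\widetilde\Theta(\min\{T,\sqrt{dT}+\sqrt d\,C\})$, which can be smaller by a
factor $\sqrt d$.
\end{enumerate}

\begin{table}[t]
\centering
\caption{Minimax regret on the ball for $\epsilon=1$ and $T\ge d^2$, up to
logarithmic factors, according to when the size of the perturbation is chosen.}
\label{tab:rates}
\renewcommand{\arraystretch}{1.3}
\setlength{\tabcolsep}{8pt}
\begin{tabular}{lcc}
\hline
Budget & Before the action & After the action\\
\hline
$0\le C\le(dT)^{1/4}$ & $\sqrt{dT}$ & $\sqrt{dT}$\\
$(dT)^{1/4}\le C\le dT^{1/4}$ & $\sqrt{dT}+\sqrt d\,C$ & $(dC^2T)^{1/3}$\\
$dT^{1/4}\le C\le\sqrt{dT}$ & $\sqrt{dT}+\sqrt d\,C$ & $d\sqrt T$\\
$\sqrt{dT}\le C\le T/\sqrt d$ & $\sqrt d\,C$ & $\sqrt d\,C$\\
\hline
\end{tabular}
\end{table}

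\section{Related Work}
Two ways of exploring the ball are classical. SCRiBLe~\cite{ahr} moves slightly
away from its current point in every round and has regret
$\widetilde O(d\sqrt T)$. Abernethy and Rakhlin~\cite{ar} and Bubeck et
al.~\cite{bck} explore rarely, at points far from the current one. This second
scheme gives the rate $\sqrt{dT}$. Shamir~\cite{shamir} shows that the rate is
optimal, and that it becomes $d\sqrt T$ when the ball is moved off the origin. It
also becomes $d\sqrt T$ when independent noise is added to every
observation~\cite{rt}.

Perturbations of linear bandits are studied under the names misspecification and
corruption. Lattimore et al.~\cite{lsw} show that a uniform error $\epsilon$ can
cost $\widetilde\Omega(\sqrt d\,\epsilon T)$. Liu et al.~\cite{liu} call a
corruption \emph{weak} if its size is fixed before the action, and \emph{strong}
otherwise. For adversarial linear losses they prove the bounds
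$\widetilde O(d\sqrt T+\sqrt d\,C)$ and $\widetilde O(d^{3/2}\sqrt T+dC)$,
respectively. The first of these already rules out the lower bound
$\Omega(d\epsilon T)$ conjectured in~\cite{cht}. Di and Gu~\cite{digu} improve the
second to $\widetilde O(d\sqrt T+dC)$. The lower bounds that match
it~\cite{dani,bogunovic} use action sets other than the ball. For the ball with
exact feedback, the arguments of~\cite{shamir,lsw} give
$\widetilde\Omega(\sqrt{dT}+\sqrt d\,C)$, and we know of no stronger earlier
bound.

\subsection{Comparison to Di and Gu~\cite{digu} and to Mayo~\cite{mayo}}
These two papers are the closest to ours.
\begin{enumerate}
\item Rare exploration: Di and Gu point out that a strong adversary can attack
rarely sampled actions, and they design an estimator that withstands the attack.
Our lower bound shows that, on the ball, no algorithm can withstand it and keep
the rate $\sqrt{dT}$.
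\item Dependence on $d$: Their bound applies to general sets, through a
discretization of exponential size. On the ball we reduce the term $dC$ to
$\sqrt d\,C$, and we go below $d\sqrt T$ whenever this is possible.
\item Tools: Mayo treats unperturbed losses. Our algorithm uses essentially his
form of the trigger test of Lee et al.~\cite{lee}. Bonuses that cancel variance or
bias go back to~\cite{ar,zl,liu}. Our part of the upper bound is the analysis of
the perturbations under the two exploration schemes.
\end{enumerate}

\section{Preliminaries}
We fix notation and then describe the adversaries.

\subsection{Notation}
The Euclidean norm is $\|\cdot\|$. Throughout, $d\ge2$, $\Kset$ is the closed unit
ball of $\Real^d$, and $\Kset_\delta=(1-\delta)\Kset$. We use the barrier
$\Rbar(x)=-\ln(1-\|x\|^2)$, the local norm
$\|k\|_x=(k^\top\nabla^2\Rbar(x)k)^{1/2}$ and its dual $\|\cdot\|_x^*$. The
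projection of a number $a$ onto $[-b,b]$ is $[a]_b$. The symbols $O$ and $\Omega$
hide absolute constants. A tilde also hides powers of $\ln(dT/\gamma)$, where
$\gamma$ is the failure probability.

\subsection{Problem Setting}
In round $t$ the adversary fixes $\theta_t$ with $\|\theta_t\|\le1$, and the player
draws $y_t\in\Kset$. The adversary sees $y_t$ and picks
$\sigma_t:\Kset\to\Real$. The player then observes $f_t(y_t)$, where
$f_t(x)=\theta_t^\top x+\sigma_t(x)$. We require $|f_t|\le1$ on
$\Kset$.\footnote{In~\cite{cht} the ball has radius $D$, and $|f_t|\le1$ forces
$D\|\theta_t\|\le2$. Rescaling the ball and halving the losses gives our
normalization.} The adversary may be randomized. It is \emph{oblivious} if it draws
$\theta_1,\dots,\theta_T$ before the game, and \emph{adaptive} if $\theta_t$ may
depend on earlier rounds.

\begin{definition}\label{def:adv}
Let $0\le\epsilon\le1$ and $0\le C\le\epsilon T$. An $(\epsilon,C)$-adversary
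satisfies, on every run and for all $t$ and $x\in\Kset$,
\[
|\sigma_t(x)|\le\epsilon,\qquad
\sum_{t=1}^T|\sigma_t(y_t)|\le C,\qquad
\sum_{t=1}^T|\sigma_t(x)|\le C.
\]
It is \emph{weak} if, before $y_t$ is drawn, it fixes a number $\epsilon_t$ such
that $\sup_x|\sigma_t(x)|\le\epsilon_t$, and $\sum_t\epsilon_t\le C$ on every run.
\end{definition}

The model of~\cite{cht} is the oblivious case with $C=\epsilon T$. In~\cite{cht2}
the budget is imposed in one place on all sequences of actions, and in another on
the sequence played. These correspond to weak and general adversaries, and our
results show that the two have different minimax rates.

We work with the regret on the linear parts,
\[
\Lin=\sum_{t=1}^T\theta_t^\top y_t-\min_{u\in\Kset}\sum_{t=1}^T\theta_t^\top u,
\qquad\text{which satisfies}\qquad |\Reg-\Lin|\le2C.
\]
Our proofs give all three theorems below for $\Lin$ as well. This is the measure
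used in~\cite{liu,digu}.

\section{Main Results}
We describe the algorithm, state the upper and lower bounds, and then explain where
the term $\Gamma$ comes from.

\begin{algorithm}[t]
\caption{Barrier method with two exploration modes}\label{alg}
\begin{algorithmic}[1]
\Require $T$, $\gamma\in(0,1]$, a scale $B$, a mode (\textsc{Sphere} or \textsc{Dikin})
\State Set $\ell=\ln(16T^2/\gamma)$, $b=\sqrt{8\ell/d}$, $\delta=B/T$, $\eta=1/(4B)$, $x_1=0$, $W\equiv1$.
\For{$t=1,\dots,T$}
\State Let $p_t=(1-\|x_t\|^2)/2$, $h_t(u)=(1-x_t^\top u)/(2p_t)$ and $\beta_t=\delta$.
\If{$h_t(u)>W(u)$ for some $u\in\Kset$}
\State Set $\beta_t=\delta+B$ and $W\gets W+h_t$. \Comment{round $t$ is a trigger}
\EndIf
\State Draw $\mu_t$ uniformly from the unit sphere.
\If{the mode is \textsc{Sphere}}
\State Draw $\iota_t\sim\mathrm{Bernoulli}(p_t)$. Play $y_t=\mu_t$ if $\iota_t=1$, else $y_t=x_t/(1-p_t)$.
\State Let $g_t=(d\iota_t/p_t)\,[f_t(y_t)]_b\,\mu_t$.
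\Else
\State Play $y_t=x_t+A_t\mu_t$, where $A_t=[\nabla^2\Rbar(x_t)]^{-1/2}$.
\State Let $g_t=d\,f_t(y_t)A_t^{-1}\mu_t$.
\EndIf
\State Update $x_{t+1}=\arg\min_{x\in\Kset_\delta}\ \eta\sum_{s\le t}\bigl(g_s^\top x-\beta_sh_s(x)\bigr)+\Rbar(x)$.
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{A barrier method with two exploration modes}
Algorithm~\ref{alg} follows the regularized leader on estimated losses, from which
it subtracts an affine bonus $\beta_th_t$. The mode \textsc{Sphere} explores rarely
and far away, as in~\cite{ar,bck}. The mode \textsc{Dikin} explores as SCRiBLe
does. A round takes $O(d)$ operations, because $W$ is affine, $\Rbar$ is radial,
and $\nabla^2\Rbar$ is a multiple of the identity plus a matrix of rank one.

Below, $\ell=\ln(16T^2/\gamma)$, and $\Psi$ and $\Gamma$ are as in (\ref{eq:rate}).

\begin{theorem}\label{thm:upper}
Let $4\sqrt{dT\ell}\le B<T$. Against any adaptive $(\epsilon,C)$-adversary, each
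of the following holds with probability at least $1-\gamma$.
\begin{enumerate}
\item[(a)] In mode \textsc{Sphere},
$\displaystyle\Reg=O\Bigl(B\ln T+C+d\ell T\min\Bigl\{\frac{C^2}{B^2},\frac{\epsilon C}{B}\Bigr\}\Bigr)$.
\item[(b)] In mode \textsc{Dikin}, if $B\ge16\sqrt\ell\,(d\sqrt T+\sqrt d\,C)$,
then $\Reg=O(B\ln T)$.
\end{enumerate}
Consequently, for every $T\ge1$, a player who knows $\epsilon$ and $C$ can ensure
$\Reg=O(\ell^{3/2}\Psi)$ with probability $1-\gamma$, and
$\E[\Reg]=O(\Psi\ln^{3/2}(2T))$.
\end{theorem}

\begin{theorem}\label{thm:weak}
Let $B=4\sqrt{dT\ell}<T$. Against any adaptive weak $(\epsilon,C)$-adversary, mode
\textsc{Sphere} has $\Reg=O(\ell^{3/2}\sqrt{dT}+C\sqrt{d\ell})$ with probability
at least $1-\gamma$.
\end{theorem}

Our main result is that both theorems are optimal up to logarithmic factors.

\begin{theorem}\label{thm:lower}
There is an absolute constant $c>0$ with the following property. For all $d\ge2$,
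$T\ge1$, $\epsilon\in[0,1]$, $C\in[0,\epsilon T]$ and every player, some oblivious
$(\epsilon,C)$-adversary forces
\[
\E[\Reg]\ge\frac{c\,\Psi}{\sqrt{\ln(2T)}},
\]
and some oblivious weak $(\epsilon,C)$-adversary forces
\[
\E[\Reg]\ge\frac{c\min\{T,\sqrt{dT}+\sqrt d\,C\}}{\sqrt{\ln(2T)}}.
\]
\end{theorem}

\subsection{Analysis}
Fix a comparator $u$ and put $v_t=x_t-u$. Let $\hat\theta_t$ be the estimate that
the algorithm would form with no perturbation and no clipping. In the spirit
of~\cite{cht}, we write
\begin{equation}\label{eq:decomp}
\sum_{t=1}^T\theta_t^\top v_t=
\underbrace{\sum_{t=1}^Tg_t^\top v_t}_{\textsc{Reg-Term}}+
\underbrace{\sum_{t=1}^T(\theta_t-\hat\theta_t)^\top v_t}_{\textsc{Deviation-Term}}+
\underbrace{\sum_{t=1}^T(\hat\theta_t-g_t)^\top v_t}_{\textsc{Error-Term}}.
\end{equation}
The bonuses contribute $-\delta\sum_th_t(u)-B\max_th_t(u)$ to the
\textsc{Reg-Term}, at a cost of $O(B\ln T)$ that does not involve $d$. We bound the
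other two terms by these same two quantities.

Here is an informal account of the lower bound. Let the mean loss vector be a known
vector of constant length plus a hidden orthogonal part $v$ of length $\rho$. A
player who does not learn $v$ has regret about $Q=T\rho^2$. Noise along the known
direction masks the feedback at actions near the optimum. These actions cannot
reveal $v$ as long as $Q\ll d\sqrt T$. Far actions can avoid the noise, but each
costs constant regret, so the player can afford only about $Q$ of them. The
adversary waits for exactly these actions and erases the signal, which has size
about $\rho/\sqrt d$. It spends $C\approx Q\rho/\sqrt d$, which gives
$Q\approx(dC^2T)^{1/3}$.

There is one difficulty. The player gains partial knowledge of $v$ from near
actions, and could aim its far actions along its estimate to drain the budget. Our
adversary therefore replaces $v$ by its \emph{current posterior mean}, not by zero.
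This reveals nothing, and it costs at most $\rho/\sqrt{d-1}$ in expectation,
whatever action is played. Section~\ref{sec:lower} gives the proof.

\section{Proof}
This section proves Theorems~\ref{thm:upper} and~\ref{thm:weak}. We assume
$4\sqrt{dT\ell}\le B<T$, so that
\begin{equation}\label{eq:scale}
B\ge16,\qquad 1/T\le\delta<1,\qquad d\ell/\delta=d\ell T/B\le B/16.
\end{equation}
We write $\E_t$ for the expectation given everything that precedes the draws of
$\mu_t$ and $\iota_t$. This includes $\theta_t$ and, for a weak adversary,
$\epsilon_t$.

\subsection{The barrier of the ball}
The function $\Rbar$ is self-concordant, and so it has the following properties.

\begin{lemma}[{\cite[Section 4.1]{nesterov}}]\label{lem:sc}
Let $\|x\|<1$. Every $y$ with $\|y-x\|_x\le1$ lies in $\Kset$. Moreover, for
$\|y\|<1$ and $r=\|y-x\|_x$,
\[
\Rbar(y)\ge\Rbar(x)+\nabla\Rbar(x)^\top(y-x)+r-\ln(1+r).
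\]
\end{lemma}

Since also $\|x_t\|\le1-p_t$, both modes play points of $\Kset$. In both modes
$\E_t[y_t]=x_t$.

\begin{lemma}\label{lem:geom}
For all $t$, $u\in\Kset$ and $g\in\Real^d$, we have $p_t\ge\delta/2$,
$h_t(x_t)=1$, $1/2\le h_t(u)\le2/\delta$, and
\begin{gather*}
(\|g\|_{x_t}^*)^2\le p_t\|g\|^2,\qquad \|\nabla h_t\|_{x_t}^*\le1/2,\\
\|x_t-u\|^2\le4p_th_t(u),\qquad \|x_t-u\|_{x_t}\le2h_t(u).
\end{gather*}
\end{lemma}

The proofs of Lemmas~\ref{lem:geom}--\ref{lem:conc} are in the appendix.

\subsection{Useful lemmas}
Put $H(u)=\max_th_t(u)$. The next lemma bounds the number of triggers
independently of $d$ (compare~\cite{lee,mayo}).

\begin{lemma}\label{lem:trigger}
The set $S$ of triggers has size at most $6\ln(2T)$, and
$H(u)\le1+\sum_{t\in S}h_t(u)$ for every $u\in\Kset$.
\end{lemma}

It leads to a bound on the \textsc{Reg-Term} that holds on every run.

\begin{lemma}\label{lem:ftrl}
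If $\|g_t\|_{x_t}^*\le B$ for all $t$, then for every $u\in\Kset_\delta$,
\[
\sum_tg_t^\top(x_t-u)\le14B\ln(2T)+\frac1{2B}\sum_t(\|g_t\|_{x_t}^*)^2
-\delta\sum_th_t(u)-BH(u).
\]
\end{lemma}

For a unit vector $e$ and $\mu$ uniform on the sphere, $X=\sqrt d\,e^\top\mu$ has
even moments $(2k-1)!!\prod_{i<k}d/(d+2i)$. These are at most the Gaussian moments.
Hence
\begin{equation}\label{eq:sphere}
\E X^{2k}\le(2k-1)!!,\qquad \E\cosh(sX)\le e^{s^2/2},\qquad \E e^{3X^2/8}\le2.
\end{equation}

\begin{lemma}\label{lem:conc}
Let $Y_t$ be determined by the end of round $t$, and let $a>0$.
\begin{enumerate}
\item[(i)] If $\E_te^{Y_t}\le1$ for all $t$, then $\sum_tY_t\le a$ except with
probability $e^{-a}$.
\item[(ii)] If $0\le Y_t\le m$ for all $t$, then
$\sum_tY_t\le2\sum_t\E_tY_t+ma$ except with probability $e^{-a}$.
\item[(iii)] Let $e_t$ be unit vectors determined before $\mu_t$ is drawn, and let
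$\zeta_t=|e_t^\top\mu_t|\,\ind\{|e_t^\top\mu_t|>b\}$. Then
$\sum_t\zeta_t^2\le8\ell$ except with probability $e^{-d\ell}$.
\end{enumerate}
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:upper}}
\begin{proof}
Let $\mathcal N\subseteq\Kset_\delta$ be a $1/T$-net of $\Kset_\delta$ with
$|\mathcal N|\le(3T)^d$. For each $u\in\mathcal N$ we will exclude at most $3T$
events of probability at most $e^{-d\ell}$. We will also exclude at most $T+3$
events that do not depend on $u$, each of probability at most $e^{-\ell}$. This
count includes one event used only for Theorem~\ref{thm:weak}. The total
probability is at most
\[
(9T^2e^{-\ell})^d+(T+3)e^{-\ell}\le\gamma.
\]

By the Azuma--Hoeffding inequality,
$\sum_t\theta_t^\top(y_t-x_t)\le\sqrt{2T\ell}\le B$ except with probability
$e^{-\ell}$. Every point of $\Kset$ is within $\delta+1/T$ of $\mathcal N$.
Therefore
\begin{equation}\label{eq:net}
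\Reg\le\Lin+2C\le\max_{u\in\mathcal N}\sum_t\theta_t^\top(x_t-u)+3B+2C.
\end{equation}
Fix $u\in\mathcal N$ and abbreviate $h_t=h_t(u)$ and $H=H(u)$. We bound the three
terms of (\ref{eq:decomp}).

\medskip\noindent\emph{Part (a).}
Here $\hat\theta_t=(d\iota_t/p_t)(\theta_t^\top\mu_t)\mu_t$, and
$\E_t\hat\theta_t=\theta_t$. Write $v_t=\|v_t\|e_t$ with $e_t$ a unit vector. By
Lemma~\ref{lem:geom},
\begin{equation}\label{eq:v}
\|v_t\|/p_t\le4/\delta,\qquad \|v_t\|^2/p_t\le4h_t.
\end{equation}

We start with the \textsc{Reg-Term}. Lemma~\ref{lem:geom} and (\ref{eq:scale})
give $(\|g_t\|_{x_t}^*)^2\le8d\ell\,\iota_t/p_t\le B$, so Lemma~\ref{lem:ftrl}
applies. By Lemma~\ref{lem:conc}(ii) with $a=\ell$, we have
$\sum_t\iota_t/p_t\le2T+2\ell/\delta\le3T$. Hence
\begin{equation}\label{eq:regterm}
\textsc{Reg-Term}\le15B\ln(2T)-\delta\sum_th_t-BH.
\end{equation}

For the \textsc{Deviation-Term}, let $Z=d(\theta_t^\top\mu_t)(e_t^\top\mu_t)$. By
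the Cauchy--Schwarz inequality and (\ref{eq:sphere}),
$\E_t|Z|^k\le(2k-1)!!\le2^{k-1}k!$. So $\E_t[e^{-sZ}-1+sZ]\le4s^2$ for
$0\le s\le1/4$. Take $\lambda=\delta/32$ and $s=\lambda\|v_t\|/p_t\le1/8$. Then
\[
\E_te^{-\lambda\hat\theta_t^\top v_t}=1-p_t+p_t\E_te^{-sZ}
\le1-\lambda\theta_t^\top v_t+4p_ts^2
\le e^{-\lambda\theta_t^\top v_t+16\lambda^2h_t}.
\]
Lemma~\ref{lem:conc}(i) with $a=d\ell$ now gives
\begin{equation}\label{eq:devterm}
\textsc{Deviation-Term}\le16\lambda\sum_th_t+\frac{d\ell}\lambda
\le\frac\delta2\sum_th_t+2B.
\end{equation}

For the \textsc{Error-Term}, (\ref{eq:sphere}) gives
$\Prob(|\theta_t^\top\mu_t|>b)\le2e^{-3\ell}\le e^{-\ell}$, and we exclude these
$T$ events. Then, whenever $\iota_t=1$,
\[
\bigl|[f_t(y_t)]_b-\theta_t^\top\mu_t\bigr|\le c_t:=\min\{|\sigma_t(y_t)|,2b\}.
\]
With $\zeta_t$ as in Lemma~\ref{lem:conc}(iii), we have
$c_t|e_t^\top\mu_t|\le c_tb+2\zeta_t^2$. By that lemma and (\ref{eq:v}),
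\[
\textsc{Error-Term}\le J+\frac{64d\ell}\delta\le J+4B,
\qquad J:=\sqrt{8d\ell}\,\sum_t\frac{\iota_tc_t\|v_t\|}{p_t}.
\]
Adding (\ref{eq:regterm}) and (\ref{eq:devterm}), we obtain
\begin{equation}\label{eq:withJ}
\sum_t\theta_t^\top v_t\le21B\ln(2T)+J-\frac\delta2\sum_th_t-BH.
\end{equation}

We bound $J$ in two ways. First, $\|v_t\|/p_t\le\sqrt{8H/\delta}$ and
$\sum_tc_t\le C$, so
\[
J\le8C\sqrt{d\ell H/\delta}\le BH+16\,d\ell TC^2/B^2.
\]
Second, let $V=\sum_t\iota_t\|v_t\|^2/p_t^2$. By (\ref{eq:v}) and
Lemma~\ref{lem:conc}(ii) with $a=d\ell$, we have
$V\le8\sum_th_t+16d\ell/\delta^2$. Since $\sum_tc_t^2\le\epsilon C$,
\[
J\le\sqrt{8d\ell\,\epsilon C\,V}\le\frac{\delta V}{16}+\frac{32d\ell\epsilon C}\delta
\le\frac\delta2\sum_th_t+B+\frac{32\,d\ell T\epsilon C}{B}.
\]
Inserting either bound into (\ref{eq:withJ}) and using (\ref{eq:net}) proves (a).

\medskip\noindent\emph{Part (b).}
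Here $\hat\theta_t=d(\theta_t^\top y_t)A_t^{-1}\mu_t$, and again
$\E_t\hat\theta_t=\theta_t$. We have $\|g_t\|_{x_t}^*\le d$ and $d^2T\le B^2$, so
(\ref{eq:regterm}) holds. Write $A_t^{-1}v_t=\|v_t\|_{x_t}e_t$ with $e_t$ a unit
vector, and recall that $\|v_t\|_{x_t}\le2h_t$. By Lemma~\ref{lem:conc}(iii), the
Cauchy--Schwarz inequality and $|\sigma_t|\le1$,
\[
\textsc{Error-Term}\le2dH\sum_t|\sigma_t(y_t)|(b+\zeta_t)
\le6H\sqrt\ell\,(\sqrt d\,C+d\sqrt T).
\]

Next let $Y=\hat\theta_t^\top v_t$, so that $|Y|\le2dh_t|e_t^\top\mu_t|$. Let $Y'$
be a conditionally independent copy of $Y$. Jensen's inequality, the convexity of
$\cosh$, and (\ref{eq:sphere}) give, for every $\lambda>0$,
\[
\E_te^{\lambda(\E_tY-Y)}\le\E_t\cosh(\lambda(Y'-Y))\le\E_t\cosh(2\lambda Y)
\le e^{8\lambda^2dh_t^2}.
\]
By Lemma~\ref{lem:conc}(i), the \textsc{Deviation-Term} is at most
$8\lambda dTH^2+d\ell/\lambda$ except with probability $e^{-d\ell}$. We use this
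for $\lambda=\sqrt{\ell/T}/(4j)$ with $j=1,\dots,2T$. Since $1=h_1\le H\le2T$, one
of these values is $j=\lceil H\rceil\le2H$. It gives
\[
\textsc{Deviation-Term}\le10Hd\sqrt{T\ell}.
\]
The two terms sum to at most $BH$, which is cancelled by (\ref{eq:regterm}).
Together with (\ref{eq:net}) and $C\le B$, this proves (b).

\medskip\noindent\emph{Choice of the mode and of $B$.}
If $\Gamma=d\sqrt T$, use (b) with $B=16\sqrt\ell\,(d\sqrt T+\sqrt d\,C)$.
Otherwise use (a) with $B=4\sqrt\ell\,(\sqrt{dT}+\Gamma)$. The last term in (a) is
then at most $\ell\Gamma^3/B^2$ or at most $\ell\Gamma^2/B$, and both are at most
$B$. If the chosen $B$ is at least $T$, play arbitrarily. As $\Reg\le2T$ always,
the regret is $O(\ell^{3/2}\Psi)$ in every case. Taking $\gamma=1/T$ gives the
bound in expectation.\qed
\end{proof}

\subsection{Proof of Theorem~\ref{thm:weak}}
\begin{proof}
Inequalities (\ref{eq:net}) and (\ref{eq:withJ}) still hold, and we bound $J$ in a
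third way. Let $Y_t=\iota_t\min\{\epsilon_t,2b\}/p_t$, so that
$0\le Y_t\le4b/\delta$. Because $\epsilon_t$ is fixed before $\iota_t$ is drawn,
$\E_tY_t\le\epsilon_t$. Lemma~\ref{lem:conc}(ii) with $a=\ell$ gives, for all $u$
at once,
\[
J\le2\sqrt{8d\ell}\,\sum_tY_t\le4C\sqrt{8d\ell}+64\ell^2/\delta
\le4C\sqrt{8d\ell}+2B\ell.
\]
Substituting $B=4\sqrt{dT\ell}$ completes the proof.\qed
\end{proof}

\subsection{Application to $\epsilon$-approximately linear functions}
When $C=\epsilon T$, every adversary is weak, with $\epsilon_t=\epsilon$. So
Theorem~\ref{thm:weak} improves the bounds of~\cite{cht} to
$\widetilde O(\sqrt{dT}+\sqrt d\,\epsilon T)$, without knowledge of $\epsilon$. By
Theorem~\ref{thm:lower}, this is optimal up to logarithmic factors whenever it is
below $T$. The same theorem shows that $\epsilon T$ cannot be replaced by the total
perturbation that the player actually meets, even at the cost of any power of $d$.

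\section{Lower bound}\label{sec:lower}
Our adversaries are randomized and do not depend on the player's strategy. We may
therefore condition on the player's random bits and treat the player as
deterministic.

Let $n=d-1$, and write points of $\Kset$ as $y=(z,w)$ with $z\in\Real^n$ and
$w\in[-1,1]$. Then
\begin{equation}\label{eq:curv}
\|z\|^2\le1-w^2\le2(1-w).
\end{equation}
The actions are $y_t=(z_t,w_t)$, and their average is $\bar y=(\bar z,\bar w)$. Put
$L=\sqrt{2\ln(32T)}$. A standard normal variable exceeds $L$ in absolute value with
probability at most $1/(16T)$.

The loss vectors are built from numbers $\tau,\Delta>0$ that satisfy
\begin{equation}\label{eq:params}
500\rho\le\Delta\le1/4,\qquad\text{where }\rho=\tau\sqrt n.
\end{equation}
Before the game, the adversary draws $v\sim N(0,\tau^2I_n)$ and, independently,
i.i.d.\ centered Gaussian vectors $\omega_1,\dots,\omega_T\in\Real^d$. It sets
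\[
\tilde v=v\,\ind\{\|v\|\le4\rho\},\qquad
\bar\theta=(\tilde v,-\Delta),\qquad
\theta_t=\bar\theta+\omega_t\ind\{\|\omega_t\|\le1/4\}.
\]
Then $\|\theta_t\|\le3/4$, so perturbations of size at most $1/4$ keep
$|f_t|\le1$. By Markov's inequality, $\Prob(\|v\|>4\rho)\le1/16$.

Let $r(y)=\bar\theta^\top y+\|\bar\theta\|$. This function is affine and
nonnegative on $\Kset$. The vector $\theta_t-\bar\theta$ is centered and
independent of $(v,y_t)$. Using the comparator $-\bar\theta/\|\bar\theta\|$, we get
\begin{equation}\label{eq:pseudo}
\E[\Lin]\ge\E\sum_{t=1}^Tr(y_t)=T\,\E\,r(\bar y).
\end{equation}

\begin{lemma}\label{lem:gap}
Suppose that $\|v\|\le4\rho$, and let $y=(z,w)\in\Kset$. Then
\begin{enumerate}
\item[(i)] $r(y)\ge\Delta(1-w)/2-16\rho^2/\Delta$;
\item[(ii)] if $\|v+\Delta z\|>\rho/20$, then $r(y)\ge\rho^2/(1000\Delta)$.
\end{enumerate}
\end{lemma}
\begin{proof}
We have $r(y)=(\sqrt{\Delta^2+\|v\|^2}-\Delta)+\Delta(1-w)+v^\top z$. For (i), drop
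the first term and use (\ref{eq:curv}):
\[
r(y)\ge\frac\Delta2(1-w)+\frac\Delta4\|z\|^2+v^\top z
\ge\frac\Delta2(1-w)-\frac{\|v\|^2}\Delta.
\]
For (ii), use $\sqrt{1+a}\ge1+a/2-a^2/8$ for $a\ge0$, together with (\ref{eq:curv})
and (\ref{eq:params}):
\[
r(y)\ge\frac{\|v+\Delta z\|^2}{2\Delta}-\frac{\|v\|^4}{8\Delta^3}
\ge\frac{\rho^2}\Delta\Bigl(\frac1{800}-\frac{32}{500^2}\Bigr)
\ge\frac{\rho^2}{1000\Delta}.
\]
This proves both claims.\qed
\end{proof}

By (ii), a player with small regret must locate $v$. The next lemma limits how
quickly this can be done. The use of a Gaussian prior follows~\cite{rt}.

\begin{lemma}\label{lem:gauss}
Suppose that one observes $o_t=a_t^\top v+\xi_t$ for $t=1,\dots,T$. Here
$a_t\in\Real^n$ is a function of $o_1,\dots,o_{t-1}$, and $\xi_t$ is standard
normal given $v,o_1,\dots,o_{t-1}$.
\begin{enumerate}
\item[(i)] Given $o_1,\dots,o_t$, the law of $v$ is $N(m_t,\Lambda_t^{-1})$, where
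\[
\Lambda_t=\tau^{-2}I_n+\sum_{s\le t}a_sa_s^\top,\qquad
m_t=\Lambda_t^{-1}\sum_{s\le t}a_so_s.
\]
\item[(ii)] For every function $q$ of $o_1,\dots,o_T$ with values in $\Real^n$,
\[
\Prob\Bigl(\tau^2\sum_t\|a_t\|^2\le n\ \text{ and }\ \|v-q\|\le\rho/20\Bigr)\le1/8.
\]
\end{enumerate}
\end{lemma}
\begin{proof}
As a function of $v$, the joint density of $(v,o_1,\dots,o_t)$ is proportional to
$\exp(-\|v\|^2/(2\tau^2)-\sum_{s\le t}(o_s-a_s^\top v)^2/2)$. This gives (i).

For (ii), condition on observations for which $\tau^2\sum_t\|a_t\|^2\le n$. Then
$\det\Lambda_T\le(\operatorname{tr}\Lambda_T/n)^n\le(2/\tau^2)^n$, so the
conditional density of $v$ is at most $(\pi\tau^2)^{-n/2}$. The unit ball of
$\Real^n$ has volume at most $(2\pi e/n)^{n/2}$. Hence a ball of radius $\rho/20$
has conditional probability at most $(e/200)^{n/2}\le1/8$.\qed
\end{proof}

We now give the main construction. The idea of placing the noise in a coordinate
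that good actions cannot avoid is due to Shamir~\cite{shamir}, who enforces it by
changing the action set. Here the set is unchanged, and the perturbations make the
other actions useless.

\begin{lemma}\label{lem:main}
Let $C>0$ and
\[
Q=10^{-6}\min\bigl\{T,\ \sqrt{n\epsilon CT}/L,\ (nC^2T)^{1/3},\ n\sqrt T/L\bigr\}.
\]
There is an oblivious $(\epsilon,C)$-adversary against which every player has
$\E[\Lin]\ge Q/2000$.
\end{lemma}
\begin{proof}
\emph{Parameters.} Set
\[
\tau=\min\Bigl\{\frac\epsilon{4L},\sqrt{\frac Q{4nT}}\Bigr\},\qquad
\Delta=\frac{T\rho^2}Q,\qquad M=\frac{40Q}\Delta=\frac{40Q^2}{nT\tau^2}.
\]
Then $\Delta\le1/4$. The definition of $Q$ and the inequality $C\le\epsilon T$ give
\begin{align}
\frac\rho\Delta&=\max\Bigl\{\frac{4LQ}{\sqrt n\,\epsilon T},\,2\sqrt{\frac QT}\Bigr\}\le\frac1{500},\notag\\
2M\tau&=80\max\Bigl\{\frac{4LQ^2}{n\epsilon T},\,\frac{2Q^{3/2}}{\sqrt{nT}}\Bigr\}\le\frac C{16},\label{eq:budget}\\
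128L^2\tau^2M&=\frac{5120\,L^2Q^2}{nT}\le n.\label{eq:info}
\end{align}
In particular, (\ref{eq:params}) holds. Take $\omega_t=(0,\xi_t/(4L))$, where the
$\xi_t$ are independent standard normal variables.

\medskip\noindent\emph{The adversary.}
Call round $t$ \emph{near} if $w_t\ge1/2$, and \emph{far} otherwise. After seeing
$y_t$, the adversary computes
\[
(a_t,s_t)=
\begin{cases}
(4Lz_t/w_t,\ 0)&\text{if round $t$ is near},\\
(0,\ (m_{t-1}-v)^\top z_t)&\text{if round $t$ is far}.
\end{cases}
\]
It also computes $o_t=a_t^\top v+\xi_t$, and $m_t$ by the formula of
Lemma~\ref{lem:gauss}, starting from $m_0=0$. If $|s_t|\le\epsilon/4$ and $|s_t|$
does not exceed the remaining budget, it sets $\sigma_t(y_t)=s_t$. Otherwise it
sets $\sigma_t(y_t)=0$. At all other points $\sigma_t$ is zero. This is an
oblivious $(\epsilon,C)$-adversary.

\medskip\noindent\emph{An ideal game.}
With the same $v$ and $\xi_t$, consider the game in which nothing is truncated and
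$s_t$ is always applied. Its feedback in round $t$ is
\[
v^\top z_t+w_t\Bigl(\frac{\xi_t}{4L}-\Delta\Bigr)+s_t
=w_t\Bigl(\frac{o_t}{4L}-\Delta\Bigr)+m_{t-1}^\top z_t\,\ind\{t\text{ is far}\}.
\]
By induction, $y_t$ and $a_t$ are functions of $o_1,\dots,o_{t-1}$. So
Lemma~\ref{lem:gauss} applies to the ideal game. In particular, given
$o_1,\dots,o_{t-1}$, the variable $s_t$ is a centered Gaussian with variance at
most $z_t^\top\Lambda_{t-1}^{-1}z_t\le\tau^2$.

Call round $t$ \emph{early} if $\sum_{j\le t}(1-w_j)\le M$. The early rounds form
an initial segment, and at most $2M$ of them are far. Whether round $t$ is early,
and whether it is far, is determined by $o_1,\dots,o_{t-1}$. Let $\mathcal E$ be
the event that the following hold in the ideal game:
\begin{enumerate}
\item $\|v\|\le4\rho$;
\item $|\xi_t|\le L$ for all $t$;
\item $|s_t|\le\epsilon/4$ for all $t$;
\item the sum of $|s_t|$ over the early rounds is at most $C$;
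\item if all rounds are early, then $\|v+\Delta\bar z\|>\rho/20$.
\end{enumerate}
Each of the first three conditions fails with probability at most $1/16$; for the
third we use $L\tau\le\epsilon/4$. The sum in the fourth has expectation at most
$2M\tau$. By (\ref{eq:budget}) and Markov's inequality, this condition also fails
with probability at most $1/16$. For the fifth, (\ref{eq:curv}) gives
$\|a_t\|^2\le128L^2(1-w_t)$. So if all rounds are early, then
$\tau^2\sum_t\|a_t\|^2\le n$ by (\ref{eq:info}). Lemma~\ref{lem:gauss}(ii) with
$q=-\Delta\bar z$ bounds the probability of failure by $1/8$. Thus
$\Prob(\mathcal E)\ge1/2$.

\medskip\noindent\emph{The regret.}
On $\mathcal E$, induction on $t$ shows that the real and the ideal game give the
same feedback in all early rounds. They therefore have the same actions up to and
including the first round that is not early. If such a round $k$ exists, then
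$r\ge0$ and Lemma~\ref{lem:gap}(i) give, in the real game,
\[
\sum_{t=1}^Tr(y_t)\ge\sum_{t=1}^kr(y_t)
\ge\frac{\Delta M}2-\frac{16T\rho^2}\Delta=4Q.
\]
If all rounds are early, the fifth condition and Lemma~\ref{lem:gap}(ii) give
$\sum_tr(y_t)=Tr(\bar y)\ge Q/1000$. Outside $\mathcal E$ the sum is nonnegative.
The lemma now follows from (\ref{eq:pseudo}).\qed
\end{proof}

The other two terms of $\Psi$ come from the arguments of~\cite{lsw}
and~\cite{shamir}. We include short proofs in our normalization.

\begin{lemma}\label{lem:known}
There are oblivious weak $(\epsilon,C)$-adversaries that force, respectively,
$\E[\Lin]=\Omega(\min\{T,\sqrt d\,C/L\})$ and
$\E[\Lin]=\Omega(\min\{T,\sqrt{dT}/L\})$.
\end{lemma}
\begin{proof}
In both constructions $\tau=\min\{\tau_0,1/(2000\sqrt n)\}$ and $\Delta=500\rho$,
so (\ref{eq:params}) holds. We show that, with probability at least $3/4$, both
$\|v\|\le4\rho$ and $\|v+\Delta\bar z\|>\rho/20$. Then (\ref{eq:pseudo}) and
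Lemma~\ref{lem:gap}(ii) give
$\E[\Lin]=\Omega(T\rho)=\Omega(\min\{T,\sqrt d\,T\tau_0\})$.

For the first bound, assume $C>0$ and take $\tau_0=C/(4LT)$ and $\omega_t=0$. Let
$\sigma_t(z,w)=-\tilde v^\top z$ if $|\tilde v^\top z|\le C/(4T)$, and
$\sigma_t(z,w)=0$ otherwise. Consider the ideal game with feedback $-\Delta w_t$.
Its actions do not depend on $v$. By Lemma~\ref{lem:gauss}(ii) with $a_t=0$, they
satisfy $\|v+\Delta\bar z\|>\rho/20$ with probability at least $7/8$. With
probability at least $7/8$, we have $\|v\|\le4\rho$ and $|v^\top z_t|\le L\tau$ for
all $t$. In that case the real game coincides with the ideal one.

For the second bound, take $\tau_0=1/(12L\sqrt T)$, $\sigma_t=0$ and
$\omega_t\sim N(0,s^2I_d)$ with $s=1/(8L\sqrt d)$. Consider the ideal game without
truncation. Its feedback is $s\|y_t\|(a_t^\top v+\xi_t)-\Delta w_t$, where
$a_t=z_t/(s\|y_t\|)$ and $\xi_t$ is conditionally standard normal. (Take $a_t=0$ if
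$y_t=0$.) Here $\tau^2\sum_t\|a_t\|^2\le64d/144\le n$. So
Lemma~\ref{lem:gauss}(ii) gives $\|v+\Delta\bar z\|>\rho/20$ with probability at
least $7/8$. By Jensen's inequality, $\E\exp(\|\omega_t\|^2/(4ds^2))\le\sqrt2$, and
hence $\Prob(\|\omega_t\|>1/4)\le\sqrt2e^{-L^2}\le1/(16T)$. Thus, with probability
at least $7/8$, neither $v$ nor any $\omega_t$ is truncated, and the two games
coincide.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:lower}]
Fix a player, and let $U$ be the supremum of $\E[\Reg]$ over oblivious
$(\epsilon,C)$-adversaries. We first use the hidden point of~\cite{cht}. Let
$\theta_t=0$, and let every $\sigma_t$ equal $-C/T$ at one uniformly random point
of $\Kset$ and zero elsewhere. The player almost surely never plays that point, so
$U\ge C$. For any oblivious $(\epsilon,C)$-adversary it follows that
\[
\E[\Lin]\le U+2C\le3U.
\]
Since $n\ge d/2$, Lemmas~\ref{lem:main} and~\ref{lem:known} show that
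$U=\Omega(\min\{T,X\}/L)$ for each $X\in\{\Gamma,\sqrt d\,C,\sqrt{dT}\}$. Hence
$U=\Omega(\Psi/L)$. The hidden-point adversary is weak, so the same argument with
Lemma~\ref{lem:known} alone proves the second claim.\qed
\end{proof}

\begin{corollary}\label{cor}
Let $T\ge d^4$, $\epsilon=T^{-1/4}$ and $C=dT^{1/4}$. The minimax expected regret
is $\widetilde\Theta(d\sqrt T)$, while against weak adversaries it is
$\widetilde\Theta(\sqrt{dT})$. Moreover, for fixed $a\in(0,1]$ and $k\ge0$, no
algorithm has expected regret $\widetilde O(d^{1-a}\sqrt T+d^kC^{2-a})$ for all
$d,T,\epsilon,C$, even if it knows these parameters.
\end{corollary}
\begin{proof}
For these parameters $C\le\sqrt T\le\epsilon T$, and all three entries of $\Gamma$
equal $d\sqrt T\le T$. The first claim follows from
Theorems~\ref{thm:upper}--\ref{thm:lower}. For the second, take $T=d^m$ with a
fixed integer $m\ge4(k+2)/a$. Then $d^kC^{2-a}\le\sqrt T$, so the supposed bound is
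$\widetilde O(d^{1-a}\sqrt T)$. This contradicts the first claim as
$d\to\infty$.\qed
\end{proof}

In the other direction, Theorem~\ref{thm:upper}(a) with $B=4\sqrt{dT\ell}$ gives
regret $\widetilde O(\sqrt{dT})+O(C^2)$, and this choice of $B$ uses neither
$\epsilon$ nor $C$.

\section{Conclusion}
We determined the minimax regret for approximately linear losses on the ball, for
every perturbation size and budget, within a factor $O(\ln^2(2T))$. The rate
$\sqrt{dT}$ relies on a small number of informative actions, and an adversary who
moves after the player can disable them cheaply. Two questions remain: the exact
logarithmic factors, and the full trade-off between the regrets at different
budgets when $C$ is unknown.

\begin{thebibliography}{99}
\bibitem{ahr} Abernethy, J., Hazan, E., Rakhlin, A.: Competing in the dark: An efficient algorithm for bandit linear optimization. In: COLT (2008)
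\bibitem{ar} Abernethy, J., Rakhlin, A.: Beating the adaptive bandit with high probability. In: COLT (2009)
\bibitem{bogunovic} Bogunovic, I., Losalka, A., Krause, A., Scarlett, J.: Stochastic linear bandits robust to adversarial attacks. In: AISTATS (2021)
\bibitem{bck} Bubeck, S., Cesa-Bianchi, N., Kakade, S.M.: Towards minimax policies for online linear optimization with bandit feedback. In: COLT (2012)
\bibitem{cht} Cheng, Z., Hatano, K., Takimoto, E.: Adversarial bandit optimization for approximately linear functions. arXiv:2505.20734 (2025)
\bibitem{cht2} Cheng, Z., Hatano, K., Takimoto, E.: Adversarial bandit optimization with globally bounded perturbations to linear losses. arXiv:2603.26066 (2026)
\bibitem{dani} Dani, V., Hayes, T.P., Kakade, S.M.: The price of bandit information for online optimization. In: NIPS (2007)
\bibitem{digu} Di, Q., Gu, Q.: Nearly minimax optimal regret for adversarial linear bandits with strong corruptions. arXiv:2610.38243 (2026)
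\bibitem{lsw} Lattimore, T., Szepesv\'ari, C., Weisz, G.: Learning with good feature representations in bandits and in RL with a generative model. In: ICML (2020)
\bibitem{lee} Lee, C.W., Luo, H., Wei, C.Y., Zhang, M.: Bias no more: High-probability data-dependent regret bounds for adversarial bandits and MDPs. In: NeurIPS (2020)
\bibitem{liu} Liu, H., Tajdini, A., Wagenmaker, A., Wei, C.Y.: Corruption-robust linear bandits: Minimax optimality and gap-dependent misspecification. In: NeurIPS (2024)
\bibitem{mayo} Mayo, J.J.: Curvature-matched exploration: High-probability $\widetilde O(\sqrt{dT})$ regret for adversarial linear bandits on the Euclidean ball. arXiv:2611.37836 (2026)
\bibitem{nesterov} Nesterov, Y.: Introductory Lectures on Convex Optimization. Kluwer (2004)
\bibitem{rt} Rusmevichientong, P., Tsitsiklis, J.N.: Linearly parameterized bandits. Mathematics of Operations Research \textbf{35}(2), 395--411 (2010)
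\bibitem{shamir} Shamir, O.: On the complexity of bandit linear optimization. In: COLT (2015)
\bibitem{zl} Zimmert, J., Lattimore, T.: Return of the bias: Almost minimax optimal high probability bounds for adversarial linear bandits. In: COLT (2022)
\end{thebibliography}

\appendix
\section{Appendix}

\subsection{Proof of Lemma~\ref{lem:geom}}
\begin{proof}
Drop the index $t$ and write $h=h_t(u)$. We have $2p\ge1-\|x\|\ge\delta$. The
identity $h_t(x_t)=1$ is immediate, and
$1/2\le1/(1+\|x\|)\le h\le1/p\le2/\delta$. The Hessian is
\[
\nabla^2\Rbar(x)=I/p+xx^\top/p^2.
\]
Its first summand gives $(\|g\|_x^*)^2\le p\|g\|^2$. Its second gives
$|x^\top k|/p\le\|k\|_x$ for all $k$, so $\nabla h_t=-x/(2p)$ has dual norm at most
$1/2$. Finally,
\[
\|x-u\|^2\le1-2x^\top u+\|x\|^2=p(4h-2),\qquad x^\top(x-u)=2p(h-1).
\]
Hence $\|x-u\|_x^2\le4h-2+4(h-1)^2=4h^2-(4h-2)\le4h^2$.\qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:trigger}}
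\begin{proof}
After round $t$ we have $h_t\le W$ on $\Kset$, and $W$ never decreases on $\Kset$.
This gives the bound on $H(u)$.

For an affine function $F(u)=a-k^\top u$, let $D(F)=a^2-\|k\|^2$. Since
$\min_\Kset F=a-\|k\|$, we have $D(F)>0$ if this minimum is positive, and $D(F)=0$
if it is zero. Consider a trigger $t$, and let $W$ be the function before the
update. For some number $\kappa$ and all real $s$,
\[
D(W+sh_t)=D(W)+\kappa s+D(h_t)s^2.
\]
The minimum of $W-sh_t$ over $\Kset$ is positive at $s=0$ and negative at $s=1$. So
it vanishes at some $s_0\in(0,1)$. Then $\kappa s_0=D(W)+D(h_t)s_0^2\ge D(W)$.
Hence $\kappa\ge D(W)$ and $D(W+h_t)\ge2D(W)$.

Initially $D(W)=1$. At the end,
$D(W)\le W(0)^2\le(1+T/\delta)^2\le(2T)^4$. Therefore
$|S|\le4\log_2(2T)\le6\ln(2T)$.\qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:ftrl}}
\begin{proof}
Let $k_t=g_t-\beta_t\nabla h_t$ and $\alpha_t=\eta\|k_t\|_{x_t}^*$. Since
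$\beta_t\le2B$, Lemma~\ref{lem:geom} gives $\alpha_t\le1/2$ and
\[
\frac{\alpha_t^2}\eta\le2\eta(\|g_t\|_{x_t}^*)^2+\frac{\eta\beta_t^2}2
\le\frac{(\|g_t\|_{x_t}^*)^2}{2B}+\frac{\beta_t}4.
\]
Let $\Phi_t(x)=\eta\sum_{s\le t}k_s^\top x+\Rbar(x)$. The point $x_t$ minimizes
$\Phi_{t-1}$ over $\Kset_\delta$. Let $x\in\Kset_\delta$ and $r=\|x-x_t\|_{x_t}$.
First-order optimality and Lemma~\ref{lem:sc} give
\[
\Phi_t(x)\ge\Phi_{t-1}(x_t)+\eta k_t^\top x_t-\bigl(\alpha_tr-r+\ln(1+r)\bigr).
\]
The maximum of the bracket over $r\ge0$ is
$-\alpha_t-\ln(1-\alpha_t)\le\alpha_t^2$. Take $x=x_{t+1}$ and sum over $t$. As
$\Phi_0(x_1)=0$ and $\Phi_T(x_{T+1})\le\Phi_T(u)$, we obtain
\[
\sum_tk_t^\top(x_t-u)\le\frac{\Rbar(u)}\eta+\sum_t\frac{\alpha_t^2}\eta.
\]
Now $k_t^\top(x_t-u)=g_t^\top(x_t-u)-\beta_t+\beta_th_t(u)$, and
$\Rbar(u)\le\ln(1/\delta)\le\ln T$. Hence
\[
\sum_tg_t^\top(x_t-u)\le4B\ln T+\frac1{2B}\sum_t(\|g_t\|_{x_t}^*)^2
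+\frac54\sum_t\beta_t-\sum_t\beta_th_t(u).
\]
By Lemma~\ref{lem:trigger}, $\sum_t\beta_t\le B(1+6\ln(2T))$ and
$\sum_t\beta_th_t(u)\ge\delta\sum_th_t(u)+B(H(u)-1)$. The claim follows because
$\ln(2T)\ge1$.\qed
\end{proof}

\subsection{Proof of Lemma~\ref{lem:conc}}
\begin{proof}
For (i), we have $\E\exp(\sum_tY_t)\le1$, and Markov's inequality applies. For
(ii), use $e^y\le1+2y$ on $[0,1]$ and apply (i) to $(Y_t-2\E_tY_t)/m$. For (iii),
let $X=\sqrt d\,e_t^\top\mu_t$. If $\zeta_t\ne0$, then $X^2>8\ell$. So
(\ref{eq:sphere}) gives
\[
\E_te^{d\zeta_t^2/4}\le1+e^{-\ell}\,\E_te^{3X^2/8}\le1+2e^{-\ell}\le e^{1/T}.
\]
By (i), $\sum_td\zeta_t^2/4\le1+d\ell\le2d\ell$ except with probability
$e^{-d\ell}$.\qed
\end{proof}

\end{document}
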